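# Limit laws and a self-normalized max based test for cross-sectional independence in Gaussian panels with general serial correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

The available limit theory for max based tests of cross-sectional independence assumes weak serial correlation. We determine all limit laws of the largest sample correlation among $N$ independent Gaussian series that share a serial covariance matrix up to scale. The matrix is arbitrary, provided that it is not numerically of fixed rank, and no further relation between $N$ and the sample size is needed. The limit is Gumbel if and only if an explicit function of the eigenvalues diverges. Otherwise, the remaining subsequential limits form an explicit family generated by pairs of points of a Poisson process. In stationary panels without regressors and with $N$ polynomial in the sample size, the Gumbel law fails when the memory parameter exceeds $1/4$. It returns for random walks, where we obtain the law of the largest nonsense correlation. We then propose a max based test that needs no estimate of the serial covariance. It controls the asymptotic level in both regimes, detects a single dependent pair whenever the infeasible max based test does so at every level, and can be combined with a sum based test by Fisher's method.

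## 1 Introduction

We study tests of cross-sectional independence in panels whose errors may be strongly dependent over time. Dependence between units invalidates standard panel inference, so checking for it is routine. Sum based tests, such as the LM test of Breusch and Pagan (1980) and the CD test of Pesaran (2015), target dense alternatives. Max based tests use the largest squared sample correlation $L_N$ and target sparse ones. Feng et al. (2022) combined the two types for serially independent errors.

Serial correlation changes the null distributions. Baltagi et al. (2016) corrected the CD test, and Hounyo et al. (2026) the LM test. For the maximum, Chen and Liu (2018) and Wang et al. (2023) showed that the Gumbel limit of Jiang (2004) survives when the sample size is replaced by an effective sample size. They require a sparse serial covariance matrix with eigenvalues bounded above and below. This excludes long memory and unit roots, where spurious correlation is most serious (Yule, 1926; Phillips, 1986). To our knowledge, the limit law of $L_N$ has not been found in these cases.

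We solve the problem for Gaussian errors with a common serial covariance, under one mild rank condition. There are two main contributions.

1. We find all limit laws of $L_N$ and a necessary and sufficient condition for a Gumbel limit. We also characterize when the usual Poisson calibration is asymptotically exact.
2. We construct one max based test that is asymptotically valid in all these cases. It uses only a fixed number of extreme correlations. Its Fisher combination with the CD test is valid as well.

Section 2 presents the limit laws and the tests. Section 3 treats long memory and unit roots, and Section 4 concludes. The proofs are in the Supplementary Material.

**Notations.** Limits are taken as $N\to\infty$, and all parameters, including $T$, may depend on $N$. We write $u\sim v$ if $u/v\to1$, and $u\asymp v$ if $u/v$ is bounded away from $0$ and $\infty$. The standard normal distribution function is $\Phi$. Point processes converge in distribution on sets bounded from below.

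## 2 The proposed tests

### 2.1 Problem description

Consider
$$y_{it}=x_t'\beta_i+\epsilon_{it},\qquad 1\le i\le N,\quad 1\le t\le T,$$
with nonrandom common regressors $x_t$, such as an intercept, trends or observed factors. The null hypothesis $H_0$ is that the vectors $\epsilon_{i\cdot}=(\epsilon_{i1},\dots,\epsilon_{iT})'$ are independent. Let $\mathbf P$ be the residual projection, and let $\hat\rho_{ij}$ be the cosine of the angle between $\mathbf P\epsilon_{i\cdot}$ and $\mathbf P\epsilon_{j\cdot}$. Put
$$L_N=\max_{i<j}\hat\rho_{ij}^2,\qquad Z_{ij}=\operatorname{artanh}|\hat\rho_{ij}|,$$
and let $Z_{(1)}\ge Z_{(2)}\ge\cdots$ be the ordered $Z_{ij}$.

**Assumption 1.** $\epsilon_{i\cdot}\sim\mathcal N(0,\sigma_i^2\mathbf\Sigma)$, with unknown $\sigma_i>0$ and unknown $\mathbf\Sigma$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $\mathbf{P\Sigma P}$.

**Assumption 2.** For every fixed $k$ and $\varepsilon>0$, $\sum_{l>k}\lambda_l\ge N^{-\varepsilon}\lambda_1$ for large $N$.

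Assumption 2 only rules out matrices that are of fixed rank up to a relative error $N^{-\varepsilon}$. In particular it rules out fixed $T$, where Weibull limits occur (Cai et al., 2013).

### 2.2 Related works

Wang et al. (2023) proved that
$$\frac{\operatorname{tr}^2\mathbf\Sigma}{\|\mathbf\Sigma\|_{\mathrm F}^2}L_N-4\log N+\log\log N\tag{2.1}$$
has a Gumbel limit when $N\asymp T$ and $\mathbf\Sigma$ is sparse with bounded spectrum. They allow sub-Gaussian errors and unit-specific regressors, which we do not. Cai and Jiang (2012) treated spherical errors for all growth rates of $N$. Rotation tests (Langsrud, 2005) are exact for every $\mathbf\Sigma$ when the $\sigma_i$ are equal, but give no limit law.

The closest probabilistic work is Heiny et al. (2026), on a Gaussian field indexed by pairs. They used a truncated Chen–Stein argument, as we do, and obtained the case $c_k^*=0$ of the limit (2.4) below. The multiplicity of the top eigenvalue also matters for the diameter of an elliptical sample in fixed dimension (Demichel et al., 2015). For a single pair of random walks, see Ernst et al. (2017) and arXiv:2612.27038, which gives the tail near one.

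### 2.3 Limit laws of the max based statistic

For $r\in(0,1)$, let $p(r)=\mathbb P(|\hat\rho_{12}|>r)$ under $H_0$. Let $\theta$ be the unique solution in $(0,1/\{(1-r)\lambda_1\})$ of
$$\sum_k\frac{c_k(c_k-r)}{1-c_k^2}=0,\qquad c_k=\frac{\theta\lambda_k}{1+r\theta\lambda_k}.\tag{2.2}$$
Define
$$m=(1+r)\sum_k\frac{c_k}{1+c_k},\qquad \nu=rm,\qquad J=-\frac12\sum_{k\ge2}\log(1-c_k^2),$$
$$t_0=\frac{(1+r)(1+J)}{\sqrt\nu},\qquad \vartheta=2\Phi(t_0)-1 .$$
Under the exponential tilt that makes a sample correlation $r$ typical, $c_k$ is the correlation between the $k$-th principal components of the two units. Thus $J$ is the mutual information carried by all components but the first.

From now on $r$ is any solution of
$$\binom N2p(r)\,\vartheta(r)=1,\tag{2.3}$$
and $z=\operatorname{artanh}r$. A solution exists for $N\ge3$, since the left side is continuous with limits $\binom N2$ and $0$ at the two ends. Finally, put
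$$s_1=\sum_{k\ge2}\lambda_k,\qquad s_2=\sum_{k\ge2}\lambda_k^2,\qquad 
\mathcal G_N=\frac{\lambda_1}{\lambda_1-\lambda_2}+s_2\Big(\frac1{\lambda_1}+\frac{\log N}{s_1}\Big)^2,$$
with $\mathcal G_N=\infty$ if $\lambda_1=\lambda_2$.

**Theorem 2.1.** *Suppose Assumptions 1–2 and $H_0$ hold. Then $\nu\to\infty$, and $J$ and $\mathcal G_N$ are bounded along the same subsequences.*

*(i) If $\mathcal G_N\to\infty$, the points $m(Z_{ij}-z)$ converge to a Poisson process with intensity $e^{-x}dx$. In particular,*
$$\mathbb P\{m(Z_{(1)}-z)\le x\}\to\exp(-e^{-x}).$$
*With probability tending to one, any fixed number of top pairs have no unit in common.*

*(ii) If $\mathcal G_N$ is bounded, then*
$$\frac r{1-r}\sim\frac{2\lambda_1\log N}{s_1},\qquad \theta\sim\frac1{\lambda_1}+\frac{2\log N}{s_1}.$$
*Take any subsequence along which $c_k\to c_k^*$ for each $k\ge2$ and $\sum_{k\ge2}c_k^2\to\sum_{k\ge2}c_k^{*2}+\varsigma^2$. Along it, the points $m(Z_{ij}-z)+J+\log\{(1+J)/2\}$ converge to*
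$$M_{ij}=\xi_i+\xi_j+\sum_{k\ge2}c_k^*\eta_{ik}\eta_{jk}+\varsigma\tilde\eta_{ij},\qquad i<j.\tag{2.4}$$
*Here $\xi_1>\xi_2>\cdots$ is a Poisson process with intensity $e^{-x}dx$, and all $\eta_{ik},\tilde\eta_{ij}$ are standard normal and independent of everything else. Moreover $\mathbb P(\max M_{ij}>x)\asymp xe^{-x}$ as $x\to\infty$, so the limit is not Gumbel.*

Every sequence has a subsequence covered by (i) or (ii), so the list of limits is complete. In case (ii), the largest correlations come from a few units that load heavily on the first principal component. These units are spuriously correlated with one another.

The proof also gives $p(r)\sim2q/\sqrt{1-r^2}$, where
$$q=\mathbb P\Big[\sum_k\lambda_k\{(1-r)g_k^2-(1+r)g_k'^2\}>0\Big]$$
and the $g_k,g_k'$ are independent standard normal.

**Corollary 2.1.** *Under the assumptions of Theorem 2.1, $L_N$ has a Gumbel limit under some affine normalization if and only if $\mathcal G_N\to\infty$. The Bonferroni quantity $\binom N2p(\sqrt{L_N})$ is asymptotically standard exponential if and only if $J/\sqrt\nu\to\infty$.*

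### 2.4 Self-normalized max based test

The constants $z$ and $m$ depend on the whole spectrum, and the type of the limit is unknown in practice. We remove the constants by a ratio of spacings, in the spirit of Dixon (1950) and Onatski (2009). The spacings are chosen so that the test stays valid under (2.4).

Let $W_1=Z_{(1)}$. Delete the two units attaining $W_1$, and let $W_2$ be the largest $Z_{ij}$ among the remaining units. Delete that pair and continue. For a fixed integer $K\ge2$, define
$$P_L=\Big\{1+\frac{Z_{(1)}-Z_{(2)}}{\sum_{l=2}^Kl\,(W_l-W_{l+1})}\Big\}^{-(K-1)}.$$

**Theorem 2.2.** *Under Assumptions 1–2 and $H_0$, $\limsup\mathbb P(P_L\le\alpha)\le\alpha$ for every $\alpha\in(0,1)$. If $\mathcal G_N\to\infty$, the probability tends to $\alpha$.*

Next we compare with the infeasible test that rejects when $L_N$ exceeds its exact null quantile.

**Theorem 2.3.** *Suppose Assumptions 1–2 hold, and that $(\epsilon_{1\cdot},\epsilon_{2\cdot}),\epsilon_{3\cdot},\dots,\epsilon_{N\cdot}$ are independent, with any dependence between the first two units. If the infeasible test has power tending to one at every fixed level, then $P_L\to0$ in probability.*

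### 2.5 Fisher's combined probability test

Let $P_S$ be the sign-flip $p$-value of the CD statistic. This is the fraction of $e\in\{\pm1\}^N$ for which $\sum_{i<j}e_ie_j\hat\rho_{ij}\ge\sum_{i<j}\hat\rho_{ij}$. Put $T_C=-2\log P_L-2\log P_S$, and let $q_\alpha$ be the $1-\alpha$ quantile of $\chi_4^2$.

**Corollary 2.2.** *Under Assumptions 1–2 and $H_0$, $\limsup\mathbb P(T_C\ge q_\alpha)\le\alpha$.*

Under any alternative, this test is consistent whenever $P_L$ or $P_S$ tends to zero in probability.

## 3 Long memory and unit roots

Theorem 2.1(i) applies when $\lambda_k\asymp1$ uniformly and the rank diverges, however fast $N$ grows. Under Assumption 2 it also applies at the opposite extreme $\sum_k\lambda_k=O(\lambda_2)$, which is typical of nonstationary series. The Gumbel law fails in between.

**Corollary 3.1.** *Suppose Assumption 1 and $H_0$ hold, there are no regressors, and $T\to\infty$. Let $\mathbf\Sigma$ be generated by a fixed autocovariance function $\gamma(h)\sim\gamma_0h^{2d-1}$, with $\gamma_0>0$ and $0<d<1/2$.*

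*(a) If $d\le1/4$, Theorem 2.1(i) applies.*

*(b) If $d>1/4$ and $\log N=o(T^{1-2d})$, Theorem 2.1(ii) applies with $\varsigma=0$ and $c_k^*=\mu_k/\mu_1$. Here $\mu_1>\mu_2\ge\cdots$ are the eigenvalues of the kernel $|x-y|^{2d-1}$ on $[0,1]$. The statistic (2.1) tends to $+\infty$ in probability.*

**Corollary 3.2.** *Let the units be independent Gaussian random walks, fit an intercept, and suppose $\log^3N=o(T^2)$. With $\hat\rho=\sqrt{L_N}$,*
$$\mathbb P\Big\{\frac\pi2\sqrt{\frac{1+\hat\rho}{1-\hat\rho}}-2\log N-\log\log N-\log\frac8{\pi^{3/2}}\le x\Big\}\to\exp(-e^{-x}).$$
*The same holds for iid steps from a fixed nondegenerate centered law with a finite exponential moment, if $\log^7N=o(T)$.*

Hence the largest nonsense correlation satisfies $1-\hat\rho\sim\pi^2/(8\log^2N)$ in probability. For $N=1000$ the centering corresponds to $\hat\rho\approx0.98$.

The test based on (2.1), even with $\mathbf\Sigma$ known, has size tending to one in Corollary 3.1(b). For random walks its size tends to zero, because the factor multiplying $L_N$ is bounded. Both cases lie outside the assumptions of Wang et al. (2023). The test based on $P_L$ is valid in both Gaussian cases.

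## 4 Conclusion

For Gaussian panels with a common serial covariance satisfying Assumption 2, we have classified the limit laws of the largest cross-sectional correlation and given one test that is valid for all of them.

Some limitations remain. Apart from Corollary 3.2, we do not cover non-Gaussian errors. We do not cover unit-specific regressors or unit-specific serial correlation. The power result concerns one dependent pair, and several pairs of similar strength can mask one another in $P_L$. We give no convergence rates and report no simulations.

# Supplementary Material

**Notations.** Under $H_0$ we may take the residual vectors to be iid $X_i\sim\mathcal N(0,\operatorname{diag}(\lambda_k))$. Let $X,Y$ be two of them, $\rho$ their cosine, and $Z=\operatorname{artanh}|\rho|$. Put
$$H=1+J,\qquad \kappa=\min(H,\nu),\qquad z_y=z+y/m.$$
Constants $C$ may depend on fixed arguments such as $y$. The symbol $H^{O(1)}$ denotes a factor between $(CH)^{-C}$ and $(CH)^C$. We pass to subsequences freely.

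## S.1 Proofs of the theorems

*A change of measure.* Define
$$a_k=\frac{1-rc_k}{1-c_k}=\frac1{1-\theta(1-r)\lambda_k},\qquad b_k=\frac{1-rc_k}{1+c_k}=\frac1{1+\theta(1+r)\lambda_k},$$
$$\omega=\frac{1-r^2}{1-c_1^2},\qquad \Delta=\prod_k(1-rc_k)^{1/2}.$$
Let $A=(X+Y)/\sqrt2$ and $B=(X-Y)/\sqrt2$, and put
$$S_+=\theta(1-r)\|A\|^2,\qquad S_-=\theta(1+r)\|B\|^2,\qquad F=(S_+-S_-)/2.$$
Let $dQ=e^Fd\mathbb P/M$, where
$$M=\prod_k(a_kb_k)^{1/2}=\Delta^2e^J\sqrt\omega\cosh z .$$
Equation (2.2) says that $\theta$ minimizes the strictly convex function $\log M$.

Under $Q$, $A_k=\sqrt{\lambda_ka_k}\,g_k$ and $B_k=\sqrt{\lambda_kb_k}\,g_k'$ with independent standard normal $g_k,g_k'$. So
$$S_+=\sum_k(a_k-1)g_k^2,\qquad S_-=\sum_k(1-b_k)g_k'^2.$$
Let $\tau$ and $\tau_-$ be their standard deviations. Put $\zeta=\log(\|A\|/\|B\|)=z+\frac12\log(S_+/S_-)$, so that $q=\mathbb P(\zeta>z)$.

*Rotations.* Let $w_1\ge w_2$ be the eigenvalues of the Gram matrix of $(X,Y)$. Put
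$$D=\tfrac12\log(w_1/w_2),\qquad \psi=\arg\{\langle X,Y\rangle+\tfrac{\mathrm i}2(\|Y\|^2-\|X\|^2)\}.$$
Then
$$\tanh\zeta=\tanh D\cos\psi,\qquad \sinh Z=\sinh D\,|\cos\psi|.\tag{S.1}$$
The rotations $(X,Y)\mapsto(X\cos\phi+Y\sin\phi,\,Y\cos\phi-X\sin\phi)$ preserve $\mathbb P$ and shift $\psi$. Hence $\psi$ is uniform and independent of all rotation invariant statistics.

Define
$$\ell(x)=\frac\theta2\sum_k(c_k-r)x_k^2,\qquad \Gamma_{xy}=\theta\sum_k(1-c_k)x_ky_k.$$
The following real statistics are rotation invariant:
$$\mathcal T=\tfrac12\theta(1-r)(\|X\|^2+\|Y\|^2),\qquad R_0=\ell(X)+\ell(Y),$$
$$\Lambda+\mathrm iR_1=\mathcal T\tanh D-e^{-\mathrm i\psi}\{\Gamma_{XY}+\tfrac{\mathrm i}2(\Gamma_{YY}-\Gamma_{XX})\}.$$
With the upper sign for $U=Y$ and the lower sign for $U=X$,
$$2\ell(U)=R_0\pm(\Lambda\sin\psi+R_1\cos\psi),\qquad \theta(1-r)\|U\|^2=\mathcal T\pm\mathcal T\tanh D\sin\psi.\tag{S.2}$$

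The following lemmas are proved in Section S.2. Lemmas S.2–S.6 are under the assumptions of Theorem 2.1.

**Lemma S.1.** *Consider the densities $f$ of all standardized sums $\sum w_kg_k^2$ with $w_k\ge0$. Uniformly over this family, $f\le C$ on $[-\frac12,\infty)$, and $f\ge C^{-1}$ on $[-\frac12,\frac12]$. On the latter interval the family is equicontinuous, and weak convergence implies uniform convergence of the densities.*

**Lemma S.2.** *We have $\mathbb E_QS_\pm=m$, $\sum c_k^2\le2\kappa$, and*
$$\frac\nu{2H}\le\omega\le\nu+1,\quad \omega\le a_1\le2\omega,\quad \tau_-^2\le\min(16\kappa,2m),\quad \tau\tau_-\ge2\nu,\quad \tau\le2a_1\sqrt\kappa.$$
*Moreover $\nu\to\infty$.*

**Lemma S.3.** *We have $q\sim Mf_0$ with $f_0=H^{O(1)}/\nu$. For fixed $y$, $\mathbb P(\zeta>z_y)\sim qe^{-y}$. Uniformly in $y\ge0$, $\mathbb P(\zeta>z_y)\le Cq(e^{-y/4}+\nu^{-2})$. If $\tau\sim\sqrt2a_1$ and $\tau_-^2\le2\tau$, then $f_0\sim\sqrt{2/(\pi e)}/a_1$.*

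**Lemma S.4.** *For fixed $y$,*
$$\mathbb P(D>z_y)\sim\sqrt{2\pi\nu}\,qe^{-y}\cosh z,\qquad \mathbb P(Z>z_y)\sim2qe^{-y}\cosh z.$$
*Given $\rho>0$ and $Z>z_y$, the density of $t=\sqrt\nu\,\psi$ converges locally uniformly to the standard normal density.*

Since $\vartheta=H^{O(1)}/\sqrt\nu$, these lemmas and (2.3) give
$$N\Delta\cosh z=H^{O(1)}\sqrt\nu\,e^{-H/2}.\tag{S.3}$$

**Lemma S.5.** *Fix $y$ and condition on $D>z_y$. The $L^2$ norms of $R_0$, $R_1$, $\mathcal T-m/(1+r)$ and $\mathcal T\tanh D-\nu/(1+r)$ are $O(\kappa^{3/4})$. The $L^2$ norm of $\Lambda-\nu/(1+r)$ is $O(\kappa)$.*

**Lemma S.6.** *If $t_0$ is bounded, then $N\mathbb P\{\ell(X)>u\}\le H^{O(1)}e^{H/2-u}$ uniformly in $u\ge0$.*

### S.1.1 Proof of Theorem 2.1

We prove (i) when $J\to\infty$ and (ii) when $J$ is bounded, and then relate $J$ to $\mathcal G_N$. Fix $y$, and call a pair with $Z>z_y$ an *edge*. For each pair, choose the sign of $Y$ so that $|\psi|<\pi/2$.

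**A preliminary bound.** Suppose $t_0$ is bounded, so that $\kappa=H=O(\sqrt\nu)$ and $\binom N2\mathbb P(D>z_y)\asymp\nu/H$. Fix $\delta\in(0,\frac12)$, and let $u,\psi_1>0$ satisfy $\nu\sin\psi_1\ge(2+\delta)(1+r)u$. By (S.2), a pair with $|\psi|\ge\psi_1$ and $\ell(X),\ell(Y)\le u$ satisfies
$$|R_0|+|R_1|+\Big|\Lambda-\frac\nu{1+r}\Big||\sin\psi|\ge C_\delta^{-1}\nu|\sin\psi|.$$
Given $\psi$ and $D>z_y$, Lemma S.5 and Chebyshev's inequality bound the probability of this by $C_\delta(H^{3/2}\psi^{-2}+H^2)/\nu^2$. Every edge has $D>z_y$. Integrating over $\psi$, the expected number of such edges is at most
$$C_\delta\Big(\frac{\sqrt H}{\nu\psi_1}+\frac H\nu\Big).\tag{S.4}$$

**Part (i).** Let $J\to\infty$. We may assume that $t_0$ is bounded or tends to infinity. Put $h=\min(H,\nu^{4/5})$, so that $\kappa^{3/4}=o(h)$. Call an edge *good* if $m(Z-z)\le h$ and both of its units $U$ satisfy
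$$|\ell(U)|\le\frac{(1-\delta)h}2,\qquad\Big|\theta(1-r)\|U\|^2-\frac m{1+r}\Big|\le2h.$$

*Step 1: there are enough good edges.* Given an edge with $|t|\le L$, the law of the rotation invariant statistics is at most $C_L$ times their law given $D>z_y$, by Lemma S.4. Now use (S.2), Lemma S.5 and $m(D-z)=O_{\mathbb P}(1)$. They show that the edge is good with conditional probability tending to one, uniformly for
$$|t|\le\min\{L,\ (1-2\delta)(1+r)h/\sqrt\nu\}.$$
Apply (2.3) and Lemma S.4, use the concavity of $\Phi$ on $[0,\infty)$, and let $L\to\infty$. The expected number of good edges is at least $(1-2\delta)e^{-y}-o(1)$.

*Step 2: there are few other edges.* If $t_0\to\infty$, the expected number of all edges tends to $e^{-y}$. If $t_0$ is bounded, take
$$u=(1+\delta)H/2,\qquad \psi_1=(1+2\delta)t_0/\sqrt\nu.$$
By Lemma S.6, with probability tending to one no unit has $\ell>u$. The bound (S.4) tends to zero. The expected number of edges with $|\psi|<\psi_1$ is at most $(1+2\delta)e^{-y}+o(1)$.

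In both cases, the expected number of good edges is $e^{-y}\{1+O(\delta)\}+o(1)$. The probability that any other edge exists is $O(\delta)+o(1)$.

*Step 3: good edges do not meet.* Fix $X=x$ satisfying the conditions for a unit of a good edge. Let $\tilde{\mathbb P}$ be the law $\mathcal N(0,\operatorname{diag}(c_k/\theta))$ for $Y$. Then $d\mathbb P/d\tilde{\mathbb P}=\Delta\exp(r\theta\|Y\|^2/2)$. Under $\tilde{\mathbb P}$, the variable $v=\sqrt\theta\langle x,Y\rangle/\|x\|$ is $\mathcal N(0,\bar c)$, where
$$\bar c=r+\frac{2\ell(x)}{\theta\|x\|^2}=r\{1+O(h/\nu)\}.$$
On a good edge, $\theta\|x\|^2$ and $\theta\|Y\|^2$ equal $m\cosh^2z\,\{1+O(h/\nu)\}$, and $|\rho|=r\{1+O(h/\nu)\}$. Thus $v$ lies in a fixed set $I$ on which
$$v^2=r\nu\cosh^2z\,\{1+O(h/\nu)\}.$$
Also, $Z>z_y$ gives
$$r\theta\|Y\|^2=\frac{v^2}r+\frac{\theta\|Y\|^2(r^2-\rho^2)}r\le\frac{v^2}r+C.$$
Therefore
$$\mathbb P(\text{good}\mid X=x)\le\frac{C\Delta}{\sqrt{\bar c}}\int_I\exp\Big\{\frac{v^2}2\Big(\frac1r-\frac1{\bar c}\Big)\Big\}dv\le C\Delta\frac{h\cosh z}{\sqrt\nu}\,e^{\ell(x)+o(h)}.$$
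By (S.3),
$$N\sup_x\mathbb P(\text{good}\mid X=x)\le H^{O(1)}e^{-\delta H/4}\to0.$$
So the expected number of pairs of good edges sharing a unit tends to zero.

*Step 4: conclusion.* Let $I_{ij}$ be indicators given by one symmetric function of $(X_i,X_j)$. By Theorem 1 of Arratia et al. (1989), their sum is within
$$CN^3\{(\mathbb EI_{12})^2+\mathbb EI_{12}I_{13}\}$$
in total variation of the Poisson law with the same mean. Apply this to good edges for which $m(Z-z)$ lies in a given finite union of intervals. The bound tends to zero by Step 3, and Steps 1–2 give the mean at every level. Letting $\delta\downarrow0$ proves (i).

**Part (ii).** Let $J$ be bounded. Then $c_2$ is bounded away from one and $\sum c_k^2=O(1)$. The identities in the proof of Lemma S.2 give $\omega\sim\nu$, $c_1\to1$ and $1-rc_1\sim1-r$. Hence
$$a_1\sim\frac{2\nu}{1+r},\qquad r\sum_{k\ge2}c_k=\frac\nu{1+r}+O(1),\qquad\theta(1-r)\lambda_1\to1.$$
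Also $\Delta\cosh z\asymp\exp(-\frac r2\sum_{k\ge2}c_k)$. So (S.3) gives
$$2\log N\sim r\sum_{k\ge2}c_k\sim r\theta s_1,$$
and the formulas for $r$ and $\theta$ follow.

*Step 1: only boundedly many units matter.* By Lemma S.6, all units have $\ell\le u$ except with probability $O(e^{-u})$. Apply (S.4) with $\psi_1=L/\nu$ and $L$ large. The expected number of remaining edges with $|\psi|\ge L/\nu$ is $O(1/L)+o(1)$. By (S.2) and Lemma S.5, the expected number of edges with $|\psi|<L/\nu$ and a unit having $\ell<-L^2$ is $O(1/L)$.

Write $X=(X^{(1)},X')$, separating the first coordinate, and put
$$\xi(X)=\tfrac\theta2\{(1-r)(X^{(1)})^2-r\|X'\|^2\}.$$
Then $\ell-\xi\le\frac\theta2\sum_{k\ge2}c_kX_k'^2$, and the right side has bounded $Q$-mean. Repeat the proof of Lemma S.6 conditionally on $X'$, using the first coordinate for the density bound. The expected number of units with $\ell\ge-L^2$ and $\xi<-L'$ is then $O_L(1/L')+o(1)$. So, with probability arbitrarily close to one, all edges join units with $\xi\ge-L'$.

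*Step 2: the law of these units.* Change signs so that $X^{(1)}>0$, and put $\eta_k=X_k'\sqrt{\theta/c_k}$ for $k\ge2$. Let $\hat{\mathbb P}$ be the tilt of $\mathbb P$ by $e^\xi$. Its normalizing constant is $\Delta(1-c_1)^{-1/2}$. Under $\hat{\mathbb P}$ the $\eta_k$ are iid standard normal, and
$$2\xi=(a_1-1)g^2-r\sum_{k\ge2}c_k\eta_k^2$$
with an independent standard normal $g$.

The subtracted term is $a_1/2+O(\sqrt\nu)+o(\nu)$, except with probability $O(e^{-\sqrt\nu/C})$. Off that event, the conditional density of $\xi$ given $\eta$ is asymptotic to $2e^{-1/4}/(\sqrt\pi a_1)$ on compact sets, and is $O(1/a_1)$ on $[-L',\infty)$.Hence the units with $\xi\ge-L'$ are close in total variation to a Poisson process with intensity $\mathcal Ke^{-x}dx$ and independent standard normal marks $\eta$, where
$$\mathcal K=\frac{2e^{-1/4}N\Delta}{\sqrt\pi\,a_1\sqrt{1-c_1}}.$$
Substitute into (2.3) the relations
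$$p(r)\sim2Mf_0\cosh z,\quad f_0\sim\frac{\sqrt{2/(\pi e)}}{a_1},\quad \vartheta\sim t_0\sqrt{2/\pi},\quad \cosh^2z\sim\frac1{\nu(1-c_1^2)}.$$
This gives $\mathcal K^2\sim2e^{-J}/H$.

*Step 3: their correlations.* These units satisfy $\theta\|X_i\|^2\sim m\cosh^2z$. With $U_i=(X_i^{(1)})^2/\|X_i\|^2$, we have exactly
$$U_i=r+\frac{2\xi(X_i)}{\theta\|X_i\|^2},\qquad \rho_{ij}=\sqrt{U_iU_j}+\frac{\sum_{k\ge2}c_k\eta_{ik}\eta_{jk}}{\theta\|X_i\|\|X_j\|}.$$
Since $U_i=r\{1+O_{\mathbb P}(1/\nu)\}$, expanding the square root gives
$$m(Z_{ij}-z)=\xi(X_i)+\xi(X_j)+\sum_{k\ge2}c_k\eta_{ik}\eta_{jk}+o_{\mathbb P}(1).$$
For finitely many units, the sums converge jointly to
$$G_{ij}=\sum_{k\ge2}c_k^*\eta_{ik}\eta_{jk}+\varsigma\tilde\eta_{ij},$$
by the central limit theorem applied to their tails.

*Step 4: the limit.* As $c_2^*<1$, $\mathbb Ee^{(1+\varepsilon)G_{12}}$ is finite for some $\varepsilon>0$. In (2.4), the expected number of pairs with $\xi_i,\xi_j\le u$ and $M_{ij}>x$ is at most
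$$\mathbb E\{(2u-x+G_{12})_+e^{G_{12}-x}\}<\infty.$$
So only finitely many $M_{ij}$ exceed any level. Letting $L'\to\infty$ proves the convergence, jointly with the pattern of shared units.

Taking $u=x$ gives $\mathbb P(\max M_{ij}>x)\le Cxe^{-x}$. For the lower bound, $G_{12}\ge0$ with probability at least $1/2$, and
$$\mathbb P(\xi_1+\xi_2>x)\ge\int_{e^{-x/2}}^1e^{-x}w^{-1}e^{-w}dw\ge\frac{xe^{-x}}{2e}.$$

**The criterion.** Suppose $J$ is bounded. Then $\theta^2s_2\le\sum_{k\ge2}c_k^2/(1-c_k)^2=O(1)$. Also $a_2$ is bounded while $\theta(1-r)\lambda_1\to1$, so $\lambda_2/\lambda_1$ stays away from one. With the formula for $\theta$, this shows that $\mathcal G_N$ is bounded.

Conversely, suppose $\mathcal G_N$ is bounded, so that $s_1^2\ge s_2\log^2N/C$. Given $X$, the squared distance from $Y'$ to the line through $X'$ is a nonnegative Gaussian quadratic form. Its mean is at least $s_1-\lambda_2$ and its variance is at most $2s_2$. So it exceeds $s_1/2$ except with probability $e^{-(\log N)^2/C}$. Also $\|Y\|^2\le C(s_1+\lambda_1\log N)$ except with probability $N^{-3}$. Outside these events,
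$$1-\rho^2\ge\frac{s_1}{C(s_1+\lambda_1\log N)}.$$
As $p(r)\ge N^{-2}$, the same bound holds for $1-r^2$. Hence
$$\theta<\frac1{(1-r)\lambda_1}\le C\Big(\frac1{\lambda_1}+\frac{\log N}{s_1}\Big).$$
It follows that $\sum_{k\ge2}c_k^2\le\theta^2s_2=O(1)$ and
$$1-c_2\ge\frac{1-\lambda_2/\lambda_1}{1+\theta\lambda_2}\ge C^{-1}.$$
Thus $J$ is bounded. ∎

### S.1.2 Proof of Corollary 2.1

Since $m\ge\nu\to\infty$,
$$L_N-r^2=2r(1-r^2)(Z_{(1)}-z)\{1+o_{\mathbb P}(1)\}.$$
The first claim follows from Theorem 2.1 and the convergence of types theorem.

By Lemma S.4 and (2.3),
$$\binom N2p(\sqrt{L_N})=\vartheta^{-1}e^{-m(Z_{(1)}-z)}\{1+o_{\mathbb P}(1)\}.$$
Along a subsequence with $\vartheta\to0$, this diverges. If $\vartheta\to\vartheta_*>0$, then $J\to\infty$, and the limit is a standard exponential divided by $\vartheta_*$. Finally, $\vartheta\to1$ if and only if $J/\sqrt\nu\to\infty$. ∎

### S.1.3 Proof of Theorem 2.2

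In case (i), $W_l=Z_{(l)}$ for $l\le K+1$ with probability tending to one. The variables $lm(W_l-W_{l+1})$ converge to independent standard exponentials, so $P_L$ is asymptotically uniform.

In case (ii), $P_L$ converges to the same statistic computed from (2.4). We now work in that limit model. Let $V_0$ be the gap between the two largest scores, let $V_l=W_l-W_{l+1}$, and put $\mathcal D=x\sum_{l=2}^KlV_l$ for $x>0$. It suffices to prove
$$\mathbb P(V_0>\mathcal D)\le\mathbb Ee^{-\mathcal D}\le(1+x)^{-(K-1)}.\tag{S.5}$$
We use the multivariate Mecke formula (Last and Penrose, 2017). It writes the expected sum over tuples of points of a Poisson process as an integral, against the intensity, over points added to the process.

For the first inequality, apply the formula to the top pair. The variable $\mathcal D$ depends only on the remaining process. Lower both $\xi$-coordinates of the pair by $\mathcal D/2$. Its score falls by $\mathcal D$ and no other score rises, so on $\{V_0>\mathcal D\}$ it is still the top pair. The intensity at the original position is $e^{-\mathcal D}$ times that at the new one. This proves the first inequality.

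For the second, apply the formula to the $2K$ points that attain $W_1,\dots,W_K$. Describe each pair by its score, the difference of its $\xi$-coordinates, and its marks. The intensity depends on the scores through
$$\exp\Big(-\sum_{l=1}^KW_l\Big)=\exp\Big(-KW_{K+1}-\sum_{l=1}^KlV_l\Big),$$
where $W_{K+1}$ is the top score of the remaining process. So $(V_1,\dots,V_K)$ has a density $w(v)\prod_lle^{-lv_l}$. The factor $w$ comes from the constraint that each pair is the top pair at its stage.

Increasing $v_j$ by $s$ raises the $\xi$-coordinates of the first $j$ pairs by $s/2$. At a stage $l\le j$, the selected score rises by $s$ and every competitor by at most $s$. Later stages are unaffected. Hence $w$ is nondecreasing in each coordinate.

Under a product measure, a nondecreasing and a nonincreasing function are nonpositively correlated (Harris, 1960). So $\mathbb Ee^{-\mathcal D}$ is at most its value when the $lV_l$ are independent standard exponentials, which is $(1+x)^{-(K-1)}$. ∎

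### S.1.4 Proof of Theorem 2.3

Let $Z'$ be the largest $Z_{ij}$ other than $Z_{12}$. It is the maximum of two statistics computed from $N-1$ independent units. So it exceeds the level-$\alpha$ critical value with probability at most $2\alpha$, and $Z'\le z+O_{\mathbb P}(1/m)$.

All limit laws in Theorem 2.1 are unbounded above. Consistency at every level therefore forces $m(Z_{12}-z)\to\infty$ in probability. Hence the top pair is $(1,2)$ with probability tending to one, and $m(Z_{(1)}-Z_{(2)})\to\infty$.

The values $W_2,\dots,W_{K+1}$ are then computed from the independent units $3,\dots,N$. Under the null, any fixed number of disjoint pairs exceed $z-O_{\mathbb P}(1/m)$, and deleting two units destroys at most two of them. So the denominator in $P_L$ is $O_{\mathbb P}(1/m)$, and $P_L\to0$. ∎

### S.1.5 Proof of Corollary 2.2

Condition on the residual vectors up to sign. Then $P_L$ is fixed and the signs are iid uniform, so $P_S\le u$ has conditional probability at most $u$. Thus
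$$\mathbb P(P_LP_S\le u)\le\mathbb E\min(1,u/P_L).$$
By Theorem 2.2, the upper limit of the right side is at most $u(1-\log u)=\mathbb P(\chi_4^2\ge-2\log u)$. ∎

### S.1.6 Proof of Corollary 3.1

Row sums give $\lambda_1=O(T^{2d})$, while $\operatorname{tr}\mathbf\Sigma\asymp T$. So Assumption 2 holds. Also $\|\mathbf\Sigma\|_{\mathrm F}^2\asymp T$ for $d<1/4$, and $\|\mathbf\Sigma\|_{\mathrm F}^2\asymp T\log T$ for $d=1/4$. In both cases $s_2/\lambda_1^2\to\infty$, which proves (a).

For $d>1/4$, the kernels $T^{1-2d}\gamma(\lceil Tx\rceil-\lceil Ty\rceil)$ converge in $L^2$ to $\gamma_0|x-y|^{2d-1}$, by dominated convergence. Hence $(T^{-2d}\lambda_k)\to(\gamma_0\mu_k)$ in $\ell^2$. The limit kernel is strictly positive, so its top eigenvalue is simple by Jentzsch's theorem. Thus $\mathcal G_N$ is bounded.

Theorem 2.1(ii) gives $r\sim2\lambda_1\log N/\operatorname{tr}\mathbf\Sigma\to0$ and $\theta\lambda_1\to1$, which identifies the limit. The first term of (2.1) is of order $\log^2N$. ∎

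### S.1.7 Proof of Corollary 3.2

After rescaling, $\lambda_k=\{(2T/\pi)\sin(\pi k/2T)\}^{-2}$ for $1\le k<T$. So Assumption 2 holds and $\mathcal G_N\to\infty$. Put $b=\theta(1+r)$. Since $m\to\infty$,
$$b\to\infty,\qquad a_1=m+O(1),\qquad \prod_{k\ge2}a_k\to2,\qquad b=e^{2z}(1-1/a_1)/\lambda_1.$$
From $N^{-2}\le p(r)\le CM\cosh z$ we get $\prod_k(1+b\lambda_k)\le CN^4b^2$. As $\lambda_k\ge k^{-2}$, this gives $\sqrt b=O(\log N)$.

The Chebyshev polynomial product formula gives, with $\phi=2\operatorname{arsinh}(\pi\sqrt b/2T)$,
$$\prod_k(1+b\lambda_k)=\frac{\sinh T\phi}{T\sinh\phi}\sim\frac{e^{\pi\sqrt b}}{2\pi\sqrt b}.$$
Logarithmic differentiation of the exact formula gives $m\sim\pi\sqrt b/2$. Put $u=\pi e^z/2$. Then
$$m\sim a_1\sim u,\qquad \pi\sqrt b=2u-1+o(1),\qquad M^2\sim8u^2e^{1-2u}.$$
Lemmas S.3–S.4 yield $q\sim4e^{-u}/\sqrt\pi$ and $p(r)\sim8ue^{-u}/\pi^{3/2}$.

Since $c_k\ge1/2$ for $k\le\sqrt\theta$, we have $J\ge\nu/C$, so $\vartheta\to1$. Now (2.3) gives
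$$u=2\log N+\log\log N+\log(8/\pi^{3/2})+o(1).$$
Finally, $\frac\pi2(e^{Z_{(1)}}-e^z)=m(Z_{(1)}-z)+o_{\mathbb P}(1)$, which proves the Gaussian case.

For general steps, scaled to unit variance, Komlós et al. (1976) couple each walk with a Gaussian walk. The maximal difference exceeds $C\log T+x$ with probability at most $Ce^{-x/C}$. The demeaned vectors therefore differ by $O_{\mathbb P}\{\sqrt T\log(NT)\}$ uniformly over units.

Using the first $C\log N$ principal components, all the Gaussian vectors have norm at least $T/(C\sqrt{\log N})$ with probability tending to one. So all angles change by $o_{\mathbb P}(\log^{-2}N)$. The smallest angle $\phi_*$ is of order $1/\log N$, and $e^{Z_{(1)}}=\cot(\phi_*/2)$. Hence $e^{Z_{(1)}}$ changes by $o_{\mathbb P}(1)$. ∎

## S.2 Proofs of the lemmas

### S.2.1 Proof of Lemma S.1

Every sequence in the family has a subsequence converging in law to some $w_0g_0+\sum w_k(g_k^2-1)$ with variance one and $w_k\ge0$. Its distribution function $G$ satisfies $0<G<1$ on $(-1/\sqrt2,\infty)$ and is continuously differentiable there. Differentiability is explicit for one or two terms with $w_0=0$, and otherwise the characteristic function is integrable.

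By Prékopa's theorem, the Gaussian measure of the dilate $sE$ of an ellipsoid $E$ is log-concave in $s$. Hence all distribution functions in the family are log-concave. Convergence of differentiable concave functions to a differentiable limit implies locally uniform convergence of derivatives. So the densities converge locally uniformly on $(-1/\sqrt2,\infty)$. Also $(\log G)'>0$ there, because $G<1$.

Finally, the ratio of a density to its distribution function is nonincreasing, which extends the upper bound to $[-\frac12,\infty)$. ∎

### S.2.2 Proof of Lemma S.2

We have $a_k-1=(1-r)c_k/(1-c_k)$ and $1-b_k=(1+r)c_k/(1+c_k)$. With (2.2), this gives
$$\sum(a_k-1)=\sum(1-b_k)=m,\qquad \nu=\sum(a_k-1)(1-b_k)=(1-r^2)\sum\frac{c_k^2}{1-c_k^2}.$$
Equation (2.2) also gives $c_1\ge r$. It gives $\sum c_k(c_k-r)\le0$ as well, because the weight $1/(1-c_k^2)$ is increasing in $c_k$. Thus $\sum c_k^2\le r\sum c_k\le2\nu$. Clearly $\sum c_k^2\le1+2J$.

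Next,
$$\omega-1\le\omega c_1^2\le\nu\le\omega\sum c_k^2.$$
The bounds on $a_1$ follow from $1-r\le1-rc_1\le1-r^2$. The bounds on $\tau$ and $\tau_-$ follow from $a_k-1\le c_ka_1$, from $1-b_k\le\min(2c_k,1)$, and from the Cauchy–Schwarz inequality.

Suppose now that $\nu$ is bounded along a subsequence. Then $\vartheta\ge C^{-1}$, so $p(r)\le CN^{-2}$. Under $Q$, $F$ is centered with bounded variance and bounded kurtosis, so $Q(0<F<C)\ge C^{-1}$. Since $|\rho|\ge\tanh\zeta$, we get $p(r)\ge q\ge M/C$. Write
$$-2\log M=\sum_k\{(a_k-1-\log a_k)+(b_k-1-\log b_k)\}.$$
The terms with $c_k\le1/4$ contribute $O(1)$ in total. There are at most $k_0=O(1)$ other terms, each at most $C+\log(1+2\theta\lambda_1)$. Hence $\theta\lambda_1\ge N^{1/C}$.

This forces $r\to1$, so $m$ is bounded. Then
$$\theta\sum_{k>k_0}\lambda_k\le4\sum_k(1-b_k)=O(1),$$
which contradicts Assumption 2. ∎

### S.2.3 Proof of Lemma S.3

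By Lemma S.2, $\tau=\nu H^{O(1)}$, $\sqrt\nu/2\le\tau\le C\nu^{3/2}$, and $\tau\ge\tau_-/8$. We first find $f_0$ with $C^{-1}\le\tau f_0\le C\kappa$ such that, for fixed $u<u'$ and $L$,
$$Q(u<F\le u')\sim f_0(u'-u),\qquad Q(v<F\le v+1)\le Cf_0(1+|v|)\quad(v\ge-L).\tag{S.6}$$

*Case 1: $\tau_-^2\le2\tau$.* By Bernstein's inequality, $|S_--m|\le\tau^{3/4}$ except with probability $2e^{-\sqrt\tau/C}$. Condition on $S_-$ and apply Lemma S.1 to $S_+$. This gives (S.6), with $f_0$ equal to twice the density of $S_+$ at $m$. If $\tau\sim\sqrt2a_1$, the standardized $S_+$ converges to a standardized $\chi_1^2$. This gives the last claim of the lemma.

*Case 2: $\tau_-^2>2\tau$.* Now $\tau\le8\kappa$. The characteristic function of $2F$ at $s$ has modulus at most
$$(1+2s^2\tau^2)^{-1/4}(1+4s^2)^{-\tau_-^2/8}.$$
So $F$ has a bounded density with Lipschitz constant at most $C\tau^{-1/2}\tau_-^{-3/2}\le C\tau^{-5/4}$. Let $f_0$ be its value at zero. The variable $S_-$ is asymptotically normal, so Lemma S.1 gives
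$$f_0\ge\frac{Q(|S_--m|\le\tau/2)}{C\tau}\ge\frac1{C\tau}.$$
Again (S.6) follows.

In both cases, $\mathbb P(\zeta>z_y)=M\,\mathbb E_Q(e^{-F};\zeta>z_y)$, and
$$\{\zeta>z_y\}=\{F>S_-(e^{2y/m}-1)/2\}\subset\{F>yS_-/m\}.$$
We have $|S_-/m-1|\le m^{-1/3}$ except with $Q$-probability $2e^{-m^{1/3}/C}$, which is smaller than any power of $1/\nu$. On $\{\zeta>z_y\}$, the weight $e^{-F}$ is at most $1$ if $y\ge0$. If $y<0$, it is at most $e^{|y|S_-/m}$, which has bounded moments. The remaining claims now follow from (S.6). So does
$$\mathbb E(F^2\mid\zeta>z_y)=O(1).\tag{S.7}$$
∎

### S.2.4 Proof of Lemma S.4

Let $y$ be bounded below and at most $\nu$. Then $\sinh2z_y\asymp\sinh2z$. Put $\psi_0=(C\sqrt\nu\cosh z)^{-1}$ with $C$ large. By (S.1), $D>z_y$ and $|\psi|\le\psi_0$ imply $\zeta>z_{y-1}$. So for every rotation invariant $\Psi\ge0$,
$$\mathbb E(\Psi;D>z_y)\le\frac\pi{\psi_0}\,\mathbb E(\Psi;\ \zeta>z_{y-1},\ |\psi|\le\psi_0).\tag{S.8}$$
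Define the nonincreasing function
$$g_N(y)=\frac{\mathbb P(D>z_y)}{q\sqrt\nu\cosh z}.$$
By (S.8), Lemma S.3 and monotonicity, $g_N(y)\le C(e^{-y/4}+\nu^{-2})$ on every half-line bounded below.

Substitute $\psi=s/(\sqrt\nu\cosh z)$ in the first identity of (S.1). For fixed $y$,
$$\frac{\mathbb P(\zeta>z_y)}q=\frac1{2\pi}\int g_N\{y+e_N(s)\}\,ds,\qquad e_N(s)=m\Big\{\operatorname{artanh}\frac{\tanh z_y}{\cos\psi}-z_y\Big\}.$$
The range of integration lies in $|s|\le C\sqrt\nu$. We have $e_N(s)\to s^2/2$, and convexity of artanh gives $e_N(s)\ge s^2/4$.

By dominated convergence, every Helly limit $g$ of $g_N$ satisfies
$$\frac1{2\pi}\int g(y+s^2/2)\,ds=e^{-y}.$$
Replace $y$ by $y+s'^2/2$, integrate over $s'$, and use polar coordinates. This gives $\int_y^\infty g=\sqrt{2\pi}e^{-y}$. Hence $g_N(y)\to\sqrt{2\pi}e^{-y}$ locally uniformly.

Now substitute $\psi=t/\sqrt\nu$ in the second identity of (S.1). On $\{\rho>0,Z>z_y\}$, the variable $t$ has sub-probability density
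$$\frac{q\cosh z}{2\pi}\,g_N\Big[y+m\Big\{\operatorname{arsinh}\frac{\sinh z_y}{\cos\psi}-z_y\Big\}\Big].$$
The increment added to $y$ tends to $t^2/2$ locally uniformly. It is at least $t^2/4$, by concavity of $\log\sinh$. Dominated convergence completes the proof. ∎

### S.2.5 Proof of Lemma S.5

Let $\mathbb P^*=\mathbb P(\cdot\mid\zeta>z_{y-1})$. With $\varpi_k=(1-c_k)/(1+c_k)\le1$,
$$\Gamma_{AA}=\sum c_kg_k^2,\qquad\Gamma_{BB}=\sum c_k\varpi_kg_k'^2,\qquad\Gamma_{AB}=\sum c_k\sqrt{\varpi_k}\,g_kg_k'.$$
We claim that $S_-$, $\Gamma_{AA}$, $\Gamma_{BB}$ and $\Gamma_{AB}$ differ from their $Q$-means by $O(\kappa^{3/4})$ in $L^2(\mathbb P^*)$. Under $Q$, each of these deviations has $L^8$ norm $O(\sqrt\kappa)$.

In Case 2 of Lemma S.3, $d\mathbb P^*/dQ$ has $L^2(Q)$ norm $O(\tau)=O(\kappa)$. By interpolation with $L^1$, its $L^{4/3}$ norm is $O(\sqrt\kappa)$. Hölder's inequality proves the claim.

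In Case 1, we may restrict to $|S_--m|\le\min(\tau^{3/4},m)$, since the complement has $Q$-probability smaller than any power of $1/\nu$. There
$$d\mathbb P^*/dQ\le C\tau e^{-F}1\{F>-C\}.$$
Let $\sum\delta_k^2$ be less than a small absolute constant. Tilting by $\exp\{\sum\delta_k(g_k^2-1)\}$ has a bounded normalizing constant. It changes the mean and standard deviation of $S_+$ by a small multiple of $\tau$. Apply Lemma S.1 under the tilted law, conditionally on $B$. On the restricted event, for every $\phi\ge0$,
$$\mathbb E^*\big[\phi(B)\exp\{\textstyle\sum\delta_k(g_k^2-1)\}\big]\le C\,\mathbb E_Q\phi(B).$$
We use this in three ways:

- The choice $\delta=0$ handles $S_-$ and $\Gamma_{BB}$.
- The choices $\delta_k=\pm c_k/(C\sqrt\kappa)$ handle $\Gamma_{AA}$.
- A $\delta$ supported on one coordinate gives $\mathbb E^*g_k^2g_k'^2\le C$. By sign symmetry, $\mathbb E^*\Gamma_{AB}^2\le C\sum c_k^2$.

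This proves the claim.

Now use the identities
$$\mathcal T=F+\frac{S_-}{1+r},\qquad \mathcal T\tanh D\cos\psi=r\mathcal T+(1-r)F,\qquad R_0=\mathcal T-\tfrac12(\Gamma_{AA}+\Gamma_{BB}),$$
$$\Gamma_{XY}+\tfrac{\mathrm i}2(\Gamma_{YY}-\Gamma_{XX})=\tfrac12(\Gamma_{AA}-\Gamma_{BB})-\mathrm i\Gamma_{AB}.$$
Also $\mathbb E_Q(\Gamma_{AA}+\Gamma_{BB})=2m/(1+r)$ and $\mathbb E_Q(\Gamma_{AA}-\Gamma_{BB})=O(\kappa)$.

Together with (S.7), these give the stated bounds in $L^2(\mathbb P^*)$ on $\{|\psi|\le\psi_0\}$. For $R_1$ we use $\kappa\psi_0=O(\sqrt\kappa)$. All the statistics in the lemma are rotation invariant, so (S.8) and Lemma S.4 transfer the bounds to the law given $D>z_y$. ∎

### S.2.6 Proof of Lemma S.6

Under $Q$, the coordinates of $X$ are independent with variances $\lambda_kv_k$, where
$$v_k=\frac{a_k+b_k}2=\frac{1-rc_k}{1-c_k^2}.$$
The marginal likelihood ratio of $Q$ to $\mathbb P$ is $e^{\ell(X)}\prod v_k^{-1/2}$. Hence
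$$\mathbb P(\ell>u)=\Delta e^J\sqrt\omega\cosh z\ \mathbb E_Q(e^{-\ell};\ell>u).$$
Under $Q$, $\ell$ has the law of $\frac12\sum(v_k-1)g_k^2$, which is centered. Split the sum according to the sign of $v_k-1$. The positive part has standard deviation $\tau'\ge\nu/(CH)$, by Lemma S.2. The negative part has variance $O(H)$.

Since $H=O(\sqrt\nu)$, the absolute value of the negative part falls below its mean by $\tau'/4$ with probability at most
$$e^{-\tau'^2/(CH)}\le e^{-\sqrt\nu/C}.$$
Lemma S.1 then gives $Q(v<\ell\le v+1)\le CH/\nu$ for all $v$ above any fixed level. So $\mathbb E_Q(e^{-\ell};\ell>u)\le Ce^{-u}H/\nu$, and (S.3) completes the proof. ∎
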